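# Invariant tolerance regions with exact mean coverage for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a uniqueness condition, the shortest arc containing a given proportion of $n$ circular observations has the intended mean coverage up to an error $o(n^{-1/2})$. We determine when this error can be removed altogether by a region of the same kind: a union of arcs between neighbouring observations that is not randomized, ignores the order of the sample and rotates with the data. Such a region can have a distribution-free mean coverage strictly between 0 and 1 if and only if $n+1$ is composite. When $n+1$ is a proper multiple of an integer $M\ge2$, the level $1-1/M$ is attained by an explicit enlargement of a shortest arc, which is a single arc or the whole circle. For large composite $n+1$, every level $k/(n+1)$ bounded away from 0 and 1 is attained by a union of arcs. If the density is positive exactly on a connected open set and has a unique shortest arc of the limiting level, these regions converge to that arc.

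*Mathematics Subject Classification:* 62G15, 62H11, 62G30.

*Key words:* nonparametric tolerance region, circular data, mean coverage, invariance, minimum volume set, impartial selection.

## 1 Introduction

Nonparametric tolerance regions go back to Wilks (1941). A sample of size $n$ from a continuous distribution $P$ cuts the line into $n+1$ intervals. The union $T$ of any $k$ of them, specified in advance by their ranks, satisfies

$$\mathbb E P(T)=\frac{k}{n+1} \tag{1}$$

whatever $P$ is. Tukey (1947) carried this over to general spaces by means of ordering functions, and Fraser and Guttman (1956) gave an analytic condition for a region to be distribution-free. A region with property (1) is called a mean coverage tolerance region. It contains a further observation with probability exactly $k/(n+1)$.

On the circle, $n$ observations leave $n$ arcs, called blocks, and these have no ranks until an origin is chosen. A procedure that avoids this choice must let the data decide which blocks to keep, and then (1) no longer applies. Ackermann (1985) keeps the blocks around an estimated median direction. Mushkudiani (2000), using the method of Di Bucchianico, Einmahl and Mushkudiani (2001), keeps the shortest arc $C_n$ that contains a proportion $t_0$ of the sample. For densities with connected support and a unique shortest arc of probability $t_0$, Theorems 3 and 4 of that paper give

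$$\mathbb E P(C_n)=t_0+o(n^{-1/2}). \tag{2}$$

In the simulations there the arcs are enlarged by two observations, and the reported mean coverages at nominal level 90% lie between 89.0% and 89.6%. One may ask whether some better choice of blocks turns (2) into an identity, valid for all $P$.

The known finite sample methods do not answer this. Calibrating the shortest interval for the worst case, as in Frey (2013) and De Leon, Prado and Sansó (2026), gives an inequality. Conformal prediction (Vovk, Gammerman and Shafer (2005)) gives (1) and can be combined with small volume; see Lei, Robins and Wasserman (2013), Liang, Zhu and Barber (2024) and Gao, Shan, Srinivas and Vijayaraghavan (2025). However, its split version depends on the order of the sample, and its full version has boundary points that are in general not observations.

We show that the answer depends on the arithmetic of $n+1$.

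- If $n+1$ is prime, no invariant choice of blocks has a distribution-free mean coverage in $(0,1)$. This holds whatever the length or the number of components of the region.
- If $0<k<n+1$ and $k$ has a factor in common with $n+1$, then (1) is achieved by adding blocks to a shortest arc. Under the conditions for (2), the enlargement preserves asymptotic minimality and the normal limit of the coverage. At levels of the form $1-1/M$, such as 90%, 95% and 99%, the result is a single arc or the whole circle.
- If $n+1$ is composite and large, and $k/(n+1)$ is bounded away from 0 and 1, then no common factor is needed. The region is then a union of arcs, and it is asymptotically minimal under the same conditions.

The proofs translate the problem into one of impartial selection, where a fixed number of agents must be chosen and no agent may influence its own fate (Alon, Fischer, Procaccia and Tennenholtz (2011), Holzman and Moulin (2013)). From Alon et al. we borrow the idea of dividing the agents into groups, each judged by the others. Their groups and quotas are random. Ours must be deterministic and must respect the cyclic symmetry, which is the main difficulty. An arithmetic condition of a similar flavour governs symmetry breaking in distributed computing (Castañeda and Rajsbaum (2010)).

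Section 2 defines the regions and sets up this translation. Section 3 contains the lower bound and the constructions, and Section 4 gives some examples.

## 2 The setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ be the circle and let $V$ denote length. Let $X_1,X_2,\ldots$ be i.i.d. with a continuous distribution $P$ on $\mathbb T$. Write $\mathcal X_n=\{X_1,\ldots,X_n\}$ and let $P_n$ be the empirical distribution. Throughout,

$$N=n+1.$$

Call a set of angles $\{\theta_1,\ldots,\theta_m\}$ *generic* if $\pi,\theta_2-\theta_1,\ldots,\theta_m-\theta_1$ are linearly independent over the rationals. Samples from $P$ are generic with probability one. In a generic set, different arcs joining two of its points have different lengths. We work with generic sets only, so that no ties occur.

The *blocks* of an $n$-point set $A$ are the $n$ open arcs that form $\mathbb T\setminus A$. A *block region* assigns to each $A$ a union $T(A)$ of closures of its blocks, such that the event $y\in T(A)$ is jointly measurable. Since $T$ is a function of the set $A$, it is not randomized and ignores the order of the observations. It is *invariant* if $T(A+\theta)=T(A)+\theta$ for all $\theta$. It is *exact at level $t$* if $\mathbb EP(T(\mathcal X_n))=t$ for every absolutely continuous $P$.

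For an $N$-point set $S$ put

$$K(S)=\#\{y\in S:\ y\in T(S\setminus\{y\})\}.$$

By exchangeability,

$$\mathbb EP(T(\mathcal X_n))=\mathbb P\{X_{N}\in T(\mathcal X_n)\}=\frac{\mathbb EK(\mathcal X_N)}{N}. \tag{3}$$

We write $S$ as an increasing sequence $x=(x_i)_{i\in\mathbb Z}$ with $x_{i+N}=x_i+2\pi$. The indices modulo $N$ are called *positions*. A *selection rule* assigns to each $x$, measurably, a set $\sigma(x)\subset\mathbb Z_N$ of selected positions.

- The rule is *invariant* if $\sigma(x)$ is unchanged when a constant is added to all $x_i$, and becomes $\sigma(x)-1$ when $x$ is replaced by $(x_{i+1})_{i\in\mathbb Z}$.
- The rule is *impartial* if moving the point $x_i$ within $(x_{i-1},x_{i+1})$ never affects whether $i$ is selected.

Part (a) of the following lemma is the completeness of the order statistics (Fraser (1954)).

**Lemma 1**

*(a) Let $I$ be an interval or the circle, and let $h$ be bounded, measurable and symmetric on $I^m$. If $\int h\,dQ^m=c$ for every absolutely continuous distribution $Q$ on $I$, then $h=c$ almost everywhere.*

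*(b) An invariant impartial rule $\sigma$ defines an invariant block region with $K=|\sigma|$. If $|\sigma|\equiv k$, this region satisfies (1) for every continuous $P$.*

**Proof** *(a)* Take sets $E_1,\ldots,E_m$ of positive finite length and weights $w_j>0$. Applying the assumption to the density proportional to $\sum_jw_jI_{E_j}$ gives

$$\int (h(y)-c)\prod_{i=1}^m\Big(\sum_{j=1}^m w_jI_{E_j}(y_i)\Big)dy=0 .$$

The coefficient of $w_1\cdots w_m$ in this polynomial is $m!\int_{E_1\times\cdots\times E_m}(h-c)$. So $h-c$ integrates to zero over every product set.

*(b)* Let $B$ be a block of $A$. For all but countably many $y\in B$, the set $A\cup\{y\}$ is generic. Include $B$ in $T(A)$ if $y$ is selected in this set. By impartiality the decision does not depend on $y$. By invariance it does not depend on the labelling, and it commutes with rotations. Thus $K=|\sigma|$, and (3) applies. □

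All rules below are defined by finitely many linear inequalities, so they are measurable.

For the asymptotic statements we use the condition of Mushkudiani (2000), with $t_0\in(0,1)$ fixed.

**(C)** $P$ has a density that is positive on a connected open set and zero elsewhere, and the shortest closed arc $C_{t_0}$ of probability $t_0$ is unique.

A sequence of regions $T_n$ is *asymptotically minimal* if $V(T_n\triangle C_{t_0})\to0$ a.s. Minimality thus refers to the class of arcs.

## 3 Main results

We begin with the obstruction.

**Theorem 1** *If an invariant block region is exact at level $t$, then both $(n+1)t$ and $n!\,t$ are integers. In particular, if $n+1$ is prime, then $t=0$ or $t=1$.*

**Proof** By (3) and Lemma 1(a), $K=Nt$ almost everywhere on $\mathbb T^N$. Hence $Nt$ is an integer.

Let $I=(-\pi/N,\pi/N)$. For almost every $(\delta_1,\ldots,\delta_n)\in I^n$ the set

$$A=\{2\pi j/N+\delta_j:\ j=1,\ldots,n\}$$

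is generic. The arc $I$ contains no point of $A$, so it lies within one block. Set $g(\delta_1,\ldots,\delta_n)=1$ if this block belongs to $T(A)$, and $g=0$ otherwise.

Now let $\delta_i$, $i\in\mathbb Z_N$, be i.i.d. with an absolutely continuous distribution $Q$ on $I$. Let $S$ consist of the points $Y_i=2\pi i/N+\delta_i$. Rotation by $-2\pi i/N$ takes $Y_i$ into $I$. Therefore, by invariance,

$$K(S)=\sum_{i\in\mathbb Z_N}g(\delta_{i+1},\ldots,\delta_{i+n}).$$

The $Y_i$ have a joint density, so $K(S)=Nt$ a.s. Taking expectations gives $\int g\,dQ^n=t$.

As $Q$ is arbitrary, Lemma 1(a) shows that the average of $g$ over the $n!$ permutations of its arguments equals $t$ almost everywhere. This average is a multiple of $1/n!$, so $n!\,t$ is an integer. If $N$ is prime, then $N$ and $n!$ are coprime, and $t$ is an integer. □

We turn to the constructions. Let $0<k<N$, put $l=N-k$, and suppose that $a=\gcd(k,N)\ge2$. Call $[x_s,x_{s+l}]$ the *window* starting at $s$, and call $s+1,\ldots,s+l-1$ its *inner* positions. Consider the following rule:

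*Position $i$ is rejected if it is an inner position of the longest window whose start is not congruent to $i$ modulo $a$. All other positions are selected.*

Let $T_{n,k}$ be the region it defines. Let $C_{n,k}$ be the shortest closed arc containing $k+1$ observations.

**Theorem 2** *Let $0<k<n+1$ and $\gcd(k,n+1)\ge2$. Then the following hold.*

*(a) $T_{n,k}$ is an invariant block region, and $\mathbb EP(T_{n,k})=k/(n+1)$ for every continuous $P$.*

*(b) $T_{n,k}\supset C_{n,k}$.*

*(c) If $n+1-k$ divides $n+1$, then $T_{n,k}$ is a single arc or the whole circle.*

**Proof** *(a)* The rule is clearly invariant. Fix a residue $r$ modulo $a$. Since $a$ divides $l$ and $N$, a window with start $s\not\equiv r$ has neither endpoint in the class $r$. So the longest such window does not depend on the points in that class, and the rule is impartial.

Exactly $l/a$ of the positions $s+1,\ldots,s+l$ lie in the class $r$, and $s+l$ is not one of them. Each of the $a$ classes therefore has $l/a$ rejected positions. Hence $k$ positions are selected, and Lemma 1(b) applies.

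*(b)* Write the sample as an increasing sequence with $\theta_{j+n}=\theta_j+2\pi$, and let $B_j=(\theta_j,\theta_{j+1})$. The complement $H$ of $C_{n,k}$ is the longest arc spanning $l-1$ consecutive blocks.

To decide on $B_j$, insert a point $x_0\in B_j$ and put $x_i=\theta_{j+i}$ for $1\le i\le n$. A window with inner position 0 spans $l-1$ blocks of the sample, so its length is at most $V(H)$.

If $B_j\not\subset H$, then $H=(x_h,x_{h+l-1})$ for some $h$. The windows starting at $h-1$ and $h$ are both longer than $H$, and at least one of these starts is not divisible by $a$. So position 0 is not rejected.

*(c)* Now $a=l$, and every window with inner position 0 takes part in the comparison. If $B_j\subset H$, the longest of them is the closure of $H$. The other windows that take part have their start in

$$R=\{s:\ 1\le s\le k-1,\ l\nmid s\}.$$

Together with (b), this shows that $B_j$ is left out if and only if

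$$B_j\subset H\quad\text{and}\quad \theta_{j+s+l}-\theta_{j+s}<V(H)\ \text{ for all } s\in R. \tag{4}$$

Since $l$ divides $k$, the set $R$ is a union of runs of $l-1$ consecutive integers.

Number the blocks of $H$ by consecutive integers, and take three of them with indices $j_1<j<j_2$. Then $j_2-j_1\le l-2$. Suppose that $B_j$ is kept. By (4) there is an $h$ with $\theta_{h+l}-\theta_h>V(H)$ and $h-j\in R$. The run of $R$ containing $h-j$ is too long to fit strictly between $h-j_2$ and $h-j_1$, so it contains one of these two numbers. Hence $B_{j_1}$ or $B_{j_2}$ is kept. The blocks left out are therefore consecutive. □

Every composite $N$ has a divisor $l$ with $2\le l<N$, so Theorems 1 and 2 give the following.

**Corollary 1** *An invariant block region that is exact at some level in $(0,1)$ exists if and only if $n+1$ is composite. For integers $n\ge M\ge2$, one that is exact at level $1-1/M$ exists if and only if $M$ divides $n+1$. In both cases it can be chosen to be always a single arc or the whole circle.*

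The next theorem shows that exactness costs nothing in the limit.

**Theorem 3** *Assume (C). Let $n\to\infty$ along a sequence on which $k/n\to t_0$ and $\gcd(k,n+1)\ge2$. Then $T_{n,k}$ is asymptotically minimal, $\mathbb EP(T_{n,k}\setminus C_{n,k})=o(n^{-1/2})$, and*

$$\sqrt n\Big(P(T_{n,k})-\frac{k}{n+1}\Big)\xrightarrow{d}Z\sqrt{t_0(1-t_0)}, \tag{5}$$

*with $Z$ standard normal.*

For example, let $n$ be odd and let $k$ be an even integer nearest to $nt_0+z_\alpha\sqrt{nt_0(1-t_0)}$, where $\mathbb P\{Z>z_\alpha\}=\alpha$. Then (5) gives $\mathbb P\{P(T_{n,k})\ge t_0\}\to1-\alpha$. So these regions also have asymptotically guaranteed coverage.

The proof rests on a consistency lemma. Let $U_n(t)$ be the length of the shortest closed arc with $P_n$-measure at least $t$. Call a closed arc $D$ *$\varepsilon$-good* if

$$P_n(D)\ge t_0-\varepsilon\quad\text{and}\quad V(D)\le U_n(t_0+\varepsilon).$$

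**Lemma 2** *Assume (C) and let $\varepsilon_n\to0$.*

*(a) With probability one, the endpoints of the $\varepsilon_n$-good arcs converge to those of $C_{t_0}$, uniformly over these arcs.*

*(b) Let $T_n$ be block regions. Suppose that for each block $B$ there is an $\varepsilon_n$-good arc $D_B$, with endpoints in $\mathcal X_n$, such that $B\subset T_n$ if and only if $B\subset D_B$. Then $T_n$ is asymptotically minimal.*

**Proof** *(a)* We work on the event, of probability one, that $P_n\to P$ uniformly over arcs. The connected open set in (C) meets both the interior and the complement of $C_{t_0}$, so it contains an endpoint of $C_{t_0}$. Any enlargement of $C_{t_0}$ at both ends thus has probability greater than $t_0$. It follows that

$$\limsup_n U_n(t_0+\varepsilon_n)\le V(C_{t_0}).$$

Any sequence of $\varepsilon_n$-good arcs has a subsequence along which the initial points and lengths converge. The limiting arc has probability at least $t_0$ and length at most $V(C_{t_0})$. By uniqueness it is $C_{t_0}$.

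*(b)* Apart from the sample points, $T_n\triangle C_{t_0}$ is contained in $\bigcup_B(D_B\triangle C_{t_0})$. By (a), this set lies in a shrinking neighbourhood of the two endpoints of $C_{t_0}$. □

**Proof of Theorem 3** Given a block $B$, insert a point in it. Let $D_B$ be the closed arc complementary to the window that decides on this point. Its endpoints are observations, and it contains at least $k$ observations.

An arc containing $k+2$ observations contains the complements of two windows with consecutive starts. At least one of these windows took part in the comparison, so $V(D_B)\le U_n((k+2)/n)$. Lemma 2(b) now gives asymptotic minimality.

For $C_{n,k}$ we repeat the argument of Mushkudiani (2000). Let $\alpha_n=\sqrt n(P_n-P)$. By Lemma 2(a), $P(C_{n,k}\triangle C_{t_0})\to0$ a.s. Donsker's theorem then yields $\alpha_n(C_{n,k})-\alpha_n(C_{t_0})\to0$ in probability. Since $P_n(C_{n,k})=k/N+O(1/n)$, relation (5) holds with $C_{n,k}$ in place of $T_{n,k}$.

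By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), the supremum of $|\alpha_n|$ over arcs is uniformly integrable. Hence

$$\mathbb EP(C_{n,k})=k/N+o(n^{-1/2}).$$

By Theorem 2(a) and (b),

$$\mathbb EP(T_{n,k}\setminus C_{n,k})=k/N-\mathbb EP(C_{n,k})=o(n^{-1/2}).$$

Markov's inequality now transfers (5) to $T_{n,k}$. □

In Theorem 2 all residue classes receive the same share of the $k$ selections, and this is why a common factor is needed. For large $n$ the restriction can be removed.

**Theorem 4** *For every $\varepsilon>0$ there is an $n_0$ such that, for $n\ge n_0$ and $t\in[\varepsilon,1-\varepsilon]$, the following are equivalent.*

*(i) Some invariant block region is exact at level $t$.*

*(ii) $n+1$ is composite and $(n+1)t$ is an integer.*

*The regions can be chosen to satisfy (1) for every continuous $P$, and to be asymptotically minimal whenever $t\to t_0$ and (C) holds.*

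We need a way to give unequal quotas to the groups without singling out any group, and without letting a group influence its own quota. By an interval of $\mathbb Z_N$ we mean a set of cyclically consecutive positions.

**Lemma 3** *There are numbers $\eta_N\to0$ with the following property. For all sufficiently large composite $N$ and all $0\le k\le N$, one can attach to each $x$ a partition of $\mathbb Z_N$ into groups $G$, with integer quotas $q(G)$, such that:*

*(a) groups and quotas are unchanged when a constant is added to $x$, and they follow the points when the labels are shifted;*

*(b) the group containing $i$ and its quota do not depend on $x_i$;*

*(c) the quotas add up to $k$, and no group contains two adjacent positions;*

*(d) for every group $G$ and every interval $J$ of $\mathbb Z_N$,*

$$\Big|\frac{|G\cap J|}{|G|}-\frac{|J|}{N}\Big|\le\eta_N,\qquad \Big|\frac{q(G)}{|G|}-\frac kN\Big|\le\eta_N .$$

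**Proof** The number $x_i-2\pi i/N$ depends only on $i$ modulo $N$. For a nonempty $E\subset\mathbb Z_N$, define its *leader* $\lambda(E)$ as the position in $E$ at which this number is largest. The leader is unique by genericity, and it depends only on the points with positions in $E$. It is unchanged when a constant is added to $x$, and it follows the points under a shift of labels.

We treat prime powers and other composite numbers separately.

**I. $N=p^e$ with $p$ prime and $e\ge2$.** Put $a=p^{\lfloor e/2\rfloor}$. Then $a^2$ divides $N$, and $a\ge N^{1/3}\ge4$ once $N\ge64$. The groups are the residue classes $G_r$ modulo $a$. For $r\in\mathbb Z$ define

$$\xi_r=\frac{k(\lambda(G_r)-r)}{a^2}\in\mathbb R/\mathbb Z .$$

This is well defined because $a^2$ divides $N$. It depends only on the points of $G_r$, and $\xi_{r+a}=\xi_r-k/a$. Replacing $x$ by $(x_{i+1})$ replaces $\xi_r$ by $\xi_{r+1}$.

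Define further, in $\mathbb R/\mathbb Z$,

$$\beta_r=\xi_{r+1}-\xi_{r-1},\qquad \gamma_r=\xi_{r+2}+\xi_{r+3}+\sum_{j=2}^{a-1}\xi_{r+j}.$$

Both sequences have period $a$. For $\gamma_r$ this holds because it has $a$ terms, each of which decreases by $k/a$. Moreover,

$$\gamma_r-\gamma_{r-1}=(\xi_{r+3}-\xi_{r+1})+(\xi_{r+a-1}-\xi_{r+1})=\beta_{r+2}-\beta_r-\frac ka. \tag{6}$$

Let $\langle\cdot\rangle$ denote the representative in $[0,1)$, and set

$$q(G_r)=\frac ka+\langle\beta_r\rangle-\langle\beta_{r+2}\rangle+\langle\gamma_r\rangle-\langle\gamma_{r-1}\rangle .$$

By (6) this is an integer. By periodicity the $a$ quotas add up to $k$.

Since $a\ge4$, the variable $\gamma_r$ involves neither $G_r$ nor $G_{r+1}$. The variables $\beta_r$ and $\beta_{r+2}$ involve only $G_{r-1}$, $G_{r+1}$ and $G_{r+3}$. So $q(G_r)$ does not depend on the points of $G_r$.

Finally, $|q(G_r)-k/a|<2$ and $|G_r|=N/a\ge\sqrt N$. Hence (a)–(d) hold with $\eta_N=2/\sqrt N$.

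**II. $N=uv$ with $2\le u<v$ and $\gcd(u,v)=1$.** Fix an integer $m\ge2$. We prove (a)–(d) with $6/m$ in place of $\eta_N$, for all $v$ above a bound that depends only on $m$. Since $v>\sqrt N$, we can then let $m$ tend to infinity slowly with $N$.

Call the residue classes modulo $u$ *rows* and those modulo $v$ *columns*.

*Tiles.* Put $b_j=j+m4^j$ for $0\le j<2m$, write $b=b_{m-1}$, and assume $v>3b_{2m-1}$. We have $b_j\equiv j \pmod m$ and $b_{j+1}>3b_j$. Therefore

$$\text{a sum of three of the } b_j \text{ determines its terms, even modulo } v. \tag{7}$$

This is the usual lacunary construction of a Sidon set of order three.

Let $c$ run through the multiples of $m$ in $[0,v-b)$. The sets $c+\{b_0,\ldots,b_{m-1}\}$ are disjoint, lie in $[0,v)$, and cover all integers in $[b,v-b)$.

Each residue modulo $v$ that is left uncovered has a representative $z\in[v-b,v+b)$. Choose $h\in\{m,\ldots,2m-1\}$ with $h\equiv z\pmod m$, and add $z$ to the set with $c=z-b_h$. This $c$ is a multiple of $m$ in $[0,v-b)$, because $3b<b_h<v/3$. Different $z$ give different $c$, because these $b_h$ differ by more than $2b$.

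We have partitioned $\mathbb Z_v$ into *tiles* $\Theta$ with $m$ or $m+1$ elements, each satisfying

$$c+\{b_0,\ldots,b_{m-1}\}\subset\Theta\subset c+\{b_0,\ldots,b_{2m-1}\}$$

for some $c$.

*Groups.* For large $v$ there is an integer $\mu$ coprime to $v$ with $|\mu/v-1/m|<1/(2mb)$. Indeed, by inclusion and exclusion, an interval of length $\delta v$ contains at least $\delta\varphi(v)-2^{\omega(v)}$ integers coprime to $v$. Here $\varphi$ is Euler's function and $\omega(v)$ is the number of prime divisors of $v$, and $\varphi(v)/2^{\omega(v)}\to\infty$.

Put $\rho=u\mu$. Then $\rho$ is invertible modulo $v$, and $z\mapsto\rho z$ maps $\mathbb Z_v$ bijectively onto row 0. In row $r$ take the origin

$$o_r=\lambda(\text{row } r-1)+1,$$

which does not depend on the points of row $r$. The groups are the sets $o_r+\rho\Theta$. Each lies in one row, so it contains no adjacent positions.

For $j<m$, the number $\rho b_j/N=\mu b_j/v$ is within less than $1/(2m)$ of $j/m$ modulo 1. So $m$ of the elements of a group lie one in each of $m$ equal arcs that partition $\mathbb R/N\mathbb Z$. Allowing for one further element, we obtain

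$$\big||G\cap J|-|G||J|/N\big|\le3 \tag{8}$$

for every interval $J$.

*Quotas.* Write $k=\kappa u+\nu v$ with integers $\kappa$ and $0\le\nu<u$. Fix integers $\kappa_\Theta$, one for each tile, with sum $\kappa$ and $|\kappa_\Theta-\kappa|\Theta|/v|\le1$.

For a position $i$ let

$$F(i)=\{j\in\mathbb Z_N:\ j-i\equiv\rho(b_g-b_h)\!\!\pmod v\ \text{ for some } g,h\}.$$

This is a union of at most $4m^2<v$ columns. It depends only on the column of $i$, and it contains the whole group of $i$. Let $\lambda_i$ be the leader of $\mathbb Z_N\setminus F(i)$.

*Mark* the position $i$ if it lies in the interval $\lambda_i+\{0,\ldots,\nu v-1\}$. Since $\lambda_i$ is constant on each column, every column has exactly $\nu$ marks. For $G=o_r+\rho\Theta$ set

$$q(G)=\kappa_\Theta+\text{the number of marks in } G .$$

The quotas add up to $\kappa u+\nu v=k$. No mark in $G$ depends on a point of $G$. The data enter only through leaders, and all rows and all columns are treated alike. This proves (a)–(c).

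*Balance.* It remains to estimate the number of marks in $G$. Write $G\subset w+\rho\{b_0,\ldots,b_{2m-1}\}$, and let $F_0$ be the union of the columns that meet the latter set. Then $F_0\subset F(i)$ for all $i\in G$. Let $\lambda^*$ be the leader of $\mathbb Z_N\setminus F_0$. For $i\in G$ we have $\lambda_i=\lambda^*$ unless $\lambda^*\in F(i)$.

Suppose that $\lambda^*\in F(i)\cap F(i')$, where $i=w+\rho b_f$ and $i'=w+\rho b_{f'}$. Then

$$\lambda^*-w\equiv\rho(b_f+b_g-b_h)\equiv\rho(b_{f'}+b_{g'}-b_{h'})\pmod v$$

for some $g,h,g',h'$. Here $h\notin\{f,g\}$, because $\lambda^*\notin F_0$. By (7), the multisets $\{f,g,h'\}$ and $\{f',g',h\}$ coincide. Hence $h=h'$ and $f'\in\{f,g\}$.

Keeping $f,g,h$ fixed, we see that $\lambda_i\ne\lambda^*$ for at most two $i\in G$. Apply (8) to $J=\lambda^*+\{0,\ldots,\nu v-1\}$. It follows that the number of marks in $G$ is within 5 of $|G|\nu/u$. Since $k/N=\kappa/v+\nu/u$, we get

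$$\big|q(G)-|G|k/N\big|\le6 .$$

Together with (8) and $|G|\ge m$, this gives (d). □

**Proof of Theorem 4** Theorem 1 shows that (i) implies (ii). Assume (ii), put $k=Nt$, and let $N$ be so large that Lemma 3 applies with $\eta_N<\varepsilon$. Then $0<q(G)<|G|$ for every group.

Call an arc $[x_s,x_{s'}]$, with $s<s'<s+N$, a *candidate* for $G$ if $s,s'\notin G$ and the arc covers exactly $q(G)$ positions of $G$. Any $q(G)$ successive members of $G$ give a candidate: take the arc they span and extend it by one position at each end. This uses the fact that $G$ has no adjacent positions.

Let $D_G$ be the shortest candidate, and select the members of $G$ that it covers. This rule is invariant and selects $k$ positions. The lengths compared involve no point of $G$, so by Lemma 3(b) the rule is impartial. Lemma 1(b) gives an invariant block region satisfying (1).

For minimality, take a block $B$, insert a point in it, and let $G$ be the group of this point. The endpoints of $D_G$ are observations, and $B$ is kept if and only if $B\subset D_G$. By Lemma 3(d), $D_G$ contains at least $k-2\eta_NN-1$ observations.

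Now take any closed arc with at least $k+2\eta_NN+2$ observations. After its first and last positions are removed, it still covers at least $q(G)$ members of $G$, again by Lemma 3(d). So it contains a candidate and is at least as long as $D_G$.

Thus, if $t\to t_0$, all the arcs $D_G$ are $\varepsilon_n$-good for some $\varepsilon_n\to0$. Lemma 2(b) completes the proof. □

**Remark** Theorem 1 excludes equality in (1), but it does not force a large error. For any $N$ and $2\le l\le N/2$, reject $i$ if it is an inner position of the longest window that does not have $x_i$ as an endpoint. This rule is invariant and impartial.

The longest window of all decides on every position except its own two endpoints, and it rejects $l-1$ of them. Since $2l\le N$, a window having one of these endpoints as an inner position does not contain the other. If both were rejected, each of the two deciding windows would take part in both comparisons. The two windows would then coincide, which is impossible.

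So $K\in\{k,k+1\}$, and the mean coverage lies between $k/N$ and $(k+1)/N$ for every continuous $P$. For prime $N$, Theorem 1 shows that these two values of $K$ cannot be reduced to one.

## 4 Examples

For $n=3$ and $k=2$, formula (4) leaves out a block exactly when it is longer than a semicircle. The mean coverage is $1/2$ for every continuous $P$. Theorem 1 excludes the levels $1/4$ and $3/4$, so the restriction to large $n$ in Theorem 4 cannot be dropped.

For $n=19$ and $k=18$, find the longest block and join the other 18 blocks into nine consecutive pairs. Leave out the longest block if it is longer than each of the nine pairs, and otherwise report the whole circle. The mean coverage is exactly 90%. Always leaving out the longest block would give, for uniform data, only $1-\frac1{19}\sum_{j=1}^{19}j^{-1}\approx81.3\%$. For $n=18$, no invariant block region is exact at any level in $(0,1)$.

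The region can lie strictly between the shortest arc and the whole circle. Take $n=8$, $k=6$ and the directions

$$0^\circ,\ 40^\circ,\ 140^\circ,\ 170^\circ,\ 205^\circ,\ 243^\circ,\ 285^\circ,\ 321^\circ,$$

for which the comparisons in (4) have no ties. Here $H=(0^\circ,140^\circ)$ and $R=\{1,2,4,5\}$. The block $(0^\circ,40^\circ)$ is kept, since $s=1$ gives a length of $165^\circ$. For the block $(40^\circ,140^\circ)$ the four lengths are $103^\circ$, $115^\circ$, $117^\circ$ and $115^\circ$, so it is left out. The tolerance arc runs counterclockwise from $140^\circ$ to $40^\circ$.

All results above concern the circle, and only the mean coverage is exact; the confidence statement after Theorem 3 is asymptotic. We do not know whether single arcs suffice in Theorem 4, or whether Theorem 2 has an analogue for caps on the sphere.
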